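# Eigenstate Thermalization for Gaussian Band Couplings of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a small quantum system is coupled to a large bath by a Gaussian band matrix, a calculation by Helbig, Hofmann, Thomale, and Greiter indicates that the eigenstates look thermal to the small system. Here we prove this for every eigenstate in a fixed energy window at finite temperature, and for any fixed coupling strength. We assume a positive, rapidly decaying band profile, a regular and locally exponential level density of the bath, and coupling operators without a common null vector. A single coupling operator is allowed. Thermalization then holds if and only if no nontrivial observable of the small system commutes with both its Hamiltonian and the coupling operators. Diagonal fluctuations and off-diagonal matrix elements are at most $N^{-1/2+\epsilon}$, where $N$ is the local level density. We determine the limiting reduced density matrix to all orders in the coupling. If the ensembles of the bath are equivalent, it is the reduced Gibbs state of the interacting system. Its weights differ from Boltzmann factors of the spectroscopically shifted levels already at first order.

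## I. Introduction

Suppose a small system S is attached to a large bath B, and the whole is in a single eigenstate $\psi_n$ of $H=H_{\rm S}+H_{\rm B}+X$, with energy $\lambda_n$. The eigenstate thermalization hypothesis (ETH) of Deutsch [1] and Srednicki [2] asserts that an observer confined to S cannot tell this state from a thermal one,

$$
\rho_n^{\rm S}\equiv{\rm Tr}_{\rm B}|\psi_n\rangle\langle\psi_n|\approx\frac{{\rm Tr}_{\rm B}\,e^{-\beta H}}{{\rm Tr}\,e^{-\beta H}} .\tag{1}
$$

In its quantitative form, it predicts that off-diagonal matrix elements, and the fluctuations of diagonal ones, are of order $N^{-1/2}$. Here $N$ is the level density at the energy considered.

Helbig, Hofmann, Thomale, and Greiter [3] modeled $X$ by a Gaussian matrix with independent entries, banded in the energy of the bath. From the self-consistent equation for band matrices [4] they obtained Lorentzian overlaps, and a canonical $\rho_n^{\rm S}$ with level shifts computed to first order in the coupling. To pass from mean overlaps to individual eigenstates they appeal to self-averaging. Concentration of smooth spectral traces, however, only controls averages over many eigenstates.

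Theorems on individual eigenstates are known for Wigner matrices [5], and for Wigner-type matrices with bounded diagonal and variances at most of the order of the inverse dimension [6]. They are also known for centered band matrices [7], for correlated mean-field matrices [8], and for an arbitrary Hamiltonian plus a Wigner matrix [9]. The model of Ref. [3] belongs to none of these classes. Its diagonal is extensive, its variances range over exponentially many scales, and at $\beta\neq0$ the relevant eigenstates form an exponentially small part of the spectrum. Lebowitz and Pastur [10] treated an unbanded product coupling and obtained a Gibbs state, but for the microcanonical average.

In this work we treat couplings $X=\sum_aA_a\otimes W_a$, where the $A_a$ act on S and the $W_a$ are Gaussian band matrices on B. They include the ensemble of Ref. [3]. They also include couplings with very few terms, such as $\sigma^x\otimes W$ for a spin with $H_{\rm S}=\sigma^z$, for which the mean-field condition of Ref. [8] fails even inside the band. Under the requirements of Sec. II, for fixed coupling strength and in a fixed energy window, we find:

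1. If only scalars commute with $H_{\rm S}$ and all $A_a$, then all matrix elements of a bounded observable obey the ETH with error $N^{-1/2+\epsilon}$, with overwhelming probability. If this condition fails, so does (1).

2. Under the same condition, all $\rho_n^{\rm S}$ converge to a state given by a closed equation for matrices on S. If the ensembles of the bath are equivalent, the right side of (1) has the same limit. The level density need not be Gaussian.

3. For the ensemble of Ref. [3], the Lorentzian widths and shifts found there are correct at weak coupling. The shifts in the Boltzmann factors, however, differ from the shifts of the peaks already at first order.

The proof uses a Schur complement, as in the mean-field reduction of Bourgade, Erdős, Yau, and Yin [11]. We then follow resolvents along the characteristics of Dyson Brownian motion [12]. The use of two resolvents with centered observables is due to Ref. [5], and it was combined with the flow in Refs. [6,13]. The main new step is to derive the stability of this flow from the algebraic condition in item 1, with no assumption on the self-consistent solution.

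## II. Requirements and statement of results

Let S have dimension $d$, and let $\mathbb M_d$ denote the $d\times d$ matrices. We fix Hermitian $H_{\rm S},A_1,\dots,A_p\in\mathbb M_d$ with $\sum_aA_a^2>0$. We call the coupling *irreducible* if only scalars commute with all of these matrices.

We consider a sequence of baths with levels $E_1,\dots,E_{N_{\rm B}}$ and smoothed level density $\Omega(E)>0$. The zero of energy is placed at the energy of interest, and $N\equiv\Omega(0)\to\infty$. In the eigenbasis of the bath,

$$
X=\sum_aA_a\otimes W_a,\qquad \mathbb E|(W_a)_{ij}|^2=\tau_{ij}^2=\frac{f(E_i-E_j)}{\sqrt{\Omega(E_i)\Omega(E_j)}} .\tag{2}
$$

The $W_a$ are independent Hermitian matrices. Their entries are independent centered Gaussians, real on the diagonal and circular complex above it.

We say that the bath *has inverse temperature $\beta$* along a sequence of energies $E$ if $\Omega(E)\to\infty$, $\Omega(E+x)/\Omega(E)\to e^{\beta x}$ for all $x$, and $\Omega(E)^{-1}\sum_i\delta_{E_i-E}\to e^{\beta x}dx$ vaguely. Throughout we require:

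**(R1)** The fixed function $f$ is positive, even, and $C^1$. Both $f$ and $f'$ decay faster than any exponential.

**(R2)** $\ln\Omega$ is uniformly Lipschitz, each interval $[E,E+1]$ contains at most $C\Omega(E)$ levels, and $N_{\rm B}\le N^C$.

**(R3)** The bath has inverse temperature $\beta\in\mathbb R$ at $E=0$.

For the comparison with the Gibbs state only, we also need equivalence of ensembles:

**(R4)** There are sets of levels whose weight in the state $e^{-\beta H_{\rm B}}/{\rm Tr}\,e^{-\beta H_{\rm B}}$ tends to one, such that the bath has inverse temperature $\beta$ along every sequence chosen from them.

Appendix C gives examples. From (R1) and (R2) we have $\Omega(E_i)\ge c$ and, for each $\kappa$,

$$
\sum_j\tau_{ij}^2e^{\kappa|E_i-E_j|}\le C_\kappa,\qquad \tau_{ij}^2\le \frac C{\Omega(E_i)}\le C .\tag{3}
$$

Put $\Phi[y]=\sum_aA_ayA_a$, $J(\omega)=f(\omega)e^{\beta\omega/2}$, and $k(s)=\int J(\omega)e^{-s\omega}d\omega$. Define the power series $Z(s)$, with values in $\mathbb M_d$, by

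$$
\frac{dZ}{ds}=-H_{\rm S}Z(s)+\int_0^sk(s')\,\Phi[Z(s')]\,Z(s-s')\,ds',\qquad Z(0)=1 .\tag{4}
$$

This has the form of the non-crossing approximation for impurity models [14], which becomes exact here. We show in Sec. III that $Z$ is entire and that $Z(s)=\int e^{-sy}\chi(y)\,dy$, with a continuous, positive definite line shape $\chi$.

An event has *overwhelming probability* if, for every $D$, its probability exceeds $1-N^{-D}$ for large $N$. We fix any $r>0$. Constants may depend on $r$ and on the model, but not on $N$.

**Theorem 1.** *Assume (R1)–(R3) and an irreducible coupling. There are deterministic density matrices $\varrho(\lambda)$ on the entire system, $|\lambda|\le r$, with $\|\varrho(\lambda)-\varrho(\lambda')\|_1\le C|\lambda-\lambda'|$, such that the following holds. For every $\epsilon>0$ and every deterministic $\mathcal O$ with $\|\mathcal O\|\le1$, with overwhelming probability, every orthonormal eigenbasis of $H$ satisfies*

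$$
\max_{|\lambda_n|,|\lambda_{n'}|\le r}\Big|\langle\psi_n|\mathcal O|\psi_{n'}\rangle-\delta_{nn'}{\rm Tr}\,\varrho(\lambda_n)\mathcal O\Big|\le N^{-1/2+\epsilon}.\tag{5}
$$

**Theorem 2.** *Assume (R1)–(R3).*

*(a) If the coupling is irreducible, then for bounded continuous $\varphi$, uniformly in $|\lambda|\le r$,*

$$
{\rm Tr}_{\rm B}\big[\varrho(\lambda)\varphi(\lambda-H_{\rm B})\big]\to\frac{1}{{\rm Tr}\,Z(\beta)}\int\varphi(y)e^{-\beta y}\chi(y)\,dy .\tag{6}
$$

*In particular, $\max_{|\lambda_n|\le r}\|\rho_n^{\rm S}-Z(\beta)/{\rm Tr}\,Z(\beta)\|\to0$ in probability.*

*(b) Under (R4), the right side of (1) tends to $Z(\beta)/{\rm Tr}\,Z(\beta)$ in probability.*

*(c) If the coupling is not irreducible, then with probability tending to one there are two eigenstates with energies in $[-r,r]$ whose reduced density matrices have orthogonal supports.*

We identify $y\in\mathbb M_d$ with $y\otimes1$. We write $Y_{ii}\in\mathbb M_d$ for the diagonal block of $Y$ at the bath level $i$, and ${\rm Im}\,Y=(Y-Y^*)/2i$. Since the variances are bounded, Gaussian concentration takes the following form. A function of the coupling that is $\kappa$-Lipschitz in the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/\kappa^2}$.

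## III. The large bath limit

We begin with quantities that do not resolve individual levels. Irreducibility is not used in this section.

**Lemma 1.** *$Z$ is entire. For every complex $s$, the blocks $[e^{-s(H-E_i)}]_{ii}$ are bounded in mean square, uniformly in $i$ and $N$. They converge to $Z(s)$ in mean square along every sequence of levels at which the bath has inverse temperature $\beta$.*

The proof is a Wick expansion, given in Appendix A. By (R3), the convergence is uniform over bounded $E_i$.

Let $\hat J(z)=\int J(\omega)\,d\omega/(\omega-z)=i\int_0^\infty e^{izt}k(it)\,dt$. Since $J,J'\in L^2$, the function $k(it)$ is integrable. Hence $\hat J$ is bounded and uniformly continuous on the closed upper half-plane, and ${\rm Im}\,\hat J=\pi J>0$ on the real axis.

**Lemma 2.** *We have $Z(s)=\int e^{-sy}\chi(y)\,dy$, where $\chi$ is continuous and positive definite everywhere. The function $M(z)=\int\chi(y)\,dy/(y-z)$ is continuous on the closed upper half-plane, and*

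$$
M(z)^{-1}=H_{\rm S}-z-\Phi\Big[\int\hat J(z-y)\chi(y)\,dy\Big].\tag{7}
$$

*For ${\rm Im}\,z>0$, $\mathbb E[(H-z)^{-1}]_{ii}-M(z-E_i)\to0$ uniformly over bounded $E_i$.*

*Proof.* Apply Lemma 1 at $s=it$ and Lévy's continuity theorem. The mean $ii$ block of the spectral measure of $H-E_i$ then converges to a positive matrix measure $\nu$ with $\nu(\mathbb R)=1$. This gives the last claim, with $M$ the Stieltjes transform of $\nu$. Since $Z$ is entire, $Z(s)=\int e^{-sy}\nu(dy)$ for all $s$.

Using $M(z)=i\int_0^\infty e^{izt}Z(it)\,dt$, Eq. (4) transforms into (7) with $\nu(dy)$ in place of $\chi(y)dy$. The argument of $\Phi$ is continuous up to the real axis, where its imaginary part is $\pi\int J(x-y)\nu(dy)>0$. Because $\sum_aA_a^2>0$, $\Phi$ preserves positive definiteness. The right side of (7) is therefore invertible on the axis. So $M$ extends continuously, and $\nu$ has the density $\chi=\pi^{-1}{\rm Im}\,M>0$. ∎

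## IV. Reduction to an energy window

Let $\Pi$ project onto the bath levels with $|E_i|\le L$, and put $\Pi'=1-\Pi$. The number $N_L$ of these levels is comparable to $N$. For matrices on the range of $\Pi$ we write

$$
{\rm tr}\,Y=N_L^{-1}{\rm Tr}_{\rm B}Y\in\mathbb M_d,\qquad\langle Y\rangle=N_L^{-1}{\rm Tr}\,Y,\qquad\|Y\|_2^2=\langle Y^*Y\rangle .
$$

Since $f>0$, there is a constant $T=T(L)>0$ with $\tau_{ij}^2\ge T/N_L$ inside the window. We may thus split the coupling into independent Gaussian parts,

$$
X=\tilde X+X^1,\qquad X^t=\sqrt T\sum_aA_a\otimes B_a(t).
$$

The $B_a$ are independent Hermitian Brownian motions on the window, with entries of variance $t/N_L$. We put $\Psi=T\Phi$ and $\tilde H=H_{\rm S}+H_{\rm B}+\tilde X$.

Let $w=\max(|H_{\rm B}|,L)$. Appendix B shows that with overwhelming probability

$$
\|w^{-1/2}\tilde Xw^{-1/2}\|\le C_0/L,\tag{8}
$$

where $C_0\ge1$ does not depend on $L$. We fix $L=40C_0^2+2(\|H_{\rm S}\|+r+1)$ and assume (8) from now on.

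Let $H'$ be the compression of $\tilde H$ to the range of $\Pi'$. For $|z|\le r+1$, the matrix $w^{-1/2}(H'-z)w^{-1/2}$ is within $1/2$ of ${\rm sgn}\,H_{\rm B}$, so its inverse has norm at most $2$. Define

$$
V(z)=-(H'-z)^{-1}\Pi'\tilde X\Pi,\qquad U(z)=\Pi+V(z),\qquad K(z)=(\tilde H-z)U(z).
$$

Then

$$
\|w^{1/2}V\|^2\le4C_0^2/L\le1/10 .\tag{9}
$$

The Schur complement $K(z)$ maps the window to itself and is Hermitian for real $z$. Both $U$ and $K$ are bounded and Lipschitz in $z$. An eigenstate with $|\lambda_n|\le r$ satisfies

$$
\psi_n=U(\lambda_n)\phi_n,\qquad\big(K(\lambda_n)+X^1\big)\phi_n=0,\qquad\phi_n=\Pi\psi_n .\tag{10}
$$

For $u,u'\in\mathbb M_d$ and $\lambda,\lambda'\in[-r,r]$, the definitions give

$$
K(\lambda)u-u'K(\lambda')=U(\lambda)^*\big[(\tilde H-\lambda)u-u'(\tilde H-\lambda')\big]U(\lambda').\tag{11}
$$

In particular,

$$
K(\lambda')-K(\lambda)=(\lambda-\lambda')I,\qquad I\equiv U(\lambda)^*U(\lambda')=I^*\ge 9/10 .\tag{12}
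$$

The next lemma shows that the reduction creates no new symmetry.

**Lemma 3.** *Let $u'A_a=A_au$ for all $a$, and put $b=(H_{\rm S}-\lambda)u-u'(H_{\rm S}-\lambda')$. Then*

$$
\|K(\lambda)u-u'K(\lambda')\|_2\ge c\,(\|u-u'\|+\|b\|).
$$

*Proof.* Put $h=\|u-u'\|+\|b\|$. Since $\tilde Xu=u'\tilde X$, the bracket in (11) equals $H_{\rm B}(u-u')+b$. By (9), the $ii$ block of (11) is within $h/10$ of $E_i(u-u')+b$.

If this last matrix had norm below $h/5$ both for some $E_i\in[0,1]$ and for some $E_i\in[2,3]$, we would get $\|u-u'\|<2h/5$ and $\|b\|<3h/5$, a contradiction. So the blocks have norm at least $h/10$ throughout one of the two intervals. Each interval contains a fixed fraction of the window. ∎

We now connect $K$ to the limit of Sec. III. With $c_L^{-1}=\int_{-L}^Le^{\beta x}dx$, put

$$
m_\infty(z)=c_L\int_{-L}^Le^{\beta x}M(z-x)\,dx,\qquad G_\infty(\lambda)=\big(K(\lambda)-\Psi[m_\infty(\lambda)]\big)^{-1}.
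$$

By Lemma 2, ${\rm Im}\,m_\infty(\lambda)\ge c$ on $[-r,r]$. Hence $\|G_\infty\|\le C$.

**Lemma 4.** *Fix $\delta>0$ and $\mathcal O=O\otimes\varphi(H_{\rm B})$, with $O\in\mathbb M_d$ Hermitian and $\varphi$ real, continuous, and compactly supported. With overwhelming probability, for all $|\lambda|\le r$,*

$$
\|{\rm tr}\,G_\infty(\lambda)-m_\infty(\lambda)\|\le\delta,\tag{13}
$$

$$
\Big|\langle U^*\mathcal OU\,{\rm Im}\,G_\infty\rangle-\pi c_L\int\varphi(x)e^{\beta x}\,{\rm Tr}\,O\chi(\lambda-x)\,dx\Big|\le\delta .\tag{14}
$$

*Proof.* By uniform continuity it suffices to treat one $\lambda$. Let $z=\lambda+i\theta$ with a small fixed $\theta>0$. By Lemma 2 and (R3), the mean of $N_L^{-1}{\rm Tr}\,\mathcal O(H-z)^{-1}$ tends to $c_L\int\varphi(x)e^{\beta x}\,{\rm Tr}\,OM(z-x)\,dx$. This also holds for $\varphi=1_{[-L,L]}$.

These traces are bounded, and they are $C_\theta N^{-1/2}$-Lipschitz in $X$. Any fixed deviation from the limit therefore has probability at most $Ce^{-cN}$. Let $\mathbb E_1$ be the mean over $X^1$. By Markov's inequality, for $\tilde X$ in a set of overwhelming probability, the $\mathbb E_1$-mean of the absolute deviation tends to zero.

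Put $\mathcal G=\Pi(H-z)^{-1}\Pi=(K(z)+X^1)^{-1}$, so that $\|\mathcal G\|\le1/\theta$. Gaussian integration by parts gives

$$
1=\mathbb E_1\big[(K(z)-\Psi[{\rm tr}\,\mathcal G])\mathcal G\big]=\big(K(z)-\Psi[m_\infty(z)]\big)\mathbb E_1\mathcal G+o(1).
$$

Thus $\|\mathbb E_1\mathcal G-G_\infty(\lambda)\|\to0$ if first $N\to\infty$ and then $\theta\to0$. Taking the partial trace yields (13).

For (14), insert $(H-z)^{-1}=(H'-z)^{-1}+U(z)\mathcal GU(\bar z)^*$ into the trace, apply $\mathbb E_1$, and take imaginary parts. The first term contributes $O(\theta)$, because $\|{\rm Im}(H'-z)^{-1}\|\le C\theta$ and ${\rm Tr}|\mathcal O|\le CN$. ∎

Let $\mathcal A$ be the set of $\tilde X$ that satisfy (8), and satisfy (13) with $\delta=\delta_N$. If $\delta_N\to0$ slowly enough, $\mathcal A$ has overwhelming probability.

## V. Stability of the self-consistent equation

In Secs. V and VI the coupling is irreducible, and all estimates are uniform over $\tilde X\in\mathcal A$.

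Consider $R=(K(\lambda)-\zeta)^{-1}$, where $\zeta\in\mathbb M_d$ is within $o(1)$ of $\Psi[m_\infty(\lambda)]$ or of its adjoint. Let $R'=(K(\lambda')-\zeta')^{-1}$ be of the same kind. We call the pair *parallel* if ${\rm Im}\,\zeta$ and ${\rm Im}\,\zeta'$ have the same sign, and *opposite* otherwise. Define a linear map on $\mathbb M_d$ by

$$
Fy={\rm tr}\big(R\,\Psi[y]\,R'\big).\tag{15}
$$

**Lemma 5.** *Take any sequence of such pairs with $N\to\infty$, together with $t\in[0,1]$ and $y\in\mathbb M_d$, such that $\|y\|=1$ and $(1-tF)y\to0$. Then the pairs are eventually opposite, $t\to1$, $\lambda-\lambda'\to0$, and the distance of $y$ from $\mathbb C\,{\rm Im}\,m_\infty(\lambda)$ tends to zero.*

*Proof.* It suffices to consider subsequences along which all scalars and $d\times d$ matrices converge. We use the same letters for the limits. Put

$$
m=\lim{\rm tr}\,R,\qquad v=\pm{\rm Im}\,m>0,\qquad\Theta=\Psi[v]>0,
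$$

and likewise with primes. By (13), $\zeta\to\Psi[m]$. From ${\rm Im}\,R=R\,({\rm Im}\,\zeta)R^*$ we get ${\rm tr}\,R\Theta R^*\to v$, and likewise ${\rm tr}\,R'\Theta'R'^*\to v'$.

Let $s=\Psi[y]$, $u=\Theta^{-1}s$, and $y_1=\lim{\rm tr}\,RsR'$, so that $y=ty_1$. Define the positive definite form $q(y)={\rm Tr}\,y^*v^{-1}y\Theta'$. Expanding the squares gives

$$
T\sum_a\big\|v^{1/2}(v^{-1}yA_a-A_au)v'^{1/2}\big\|_{\rm HS}^2=q(y)-{\rm Tr}\,s^*\Theta^{-1}sv',
$$

$$
\lim\big\|\Theta^{1/2}(uR'-R^*v^{-1}y_1)\Theta'^{1/2}\big\|_2^2={\rm Tr}\,s^*\Theta^{-1}sv'-q(y_1).
$$

These are the remainders in two operator Schwarz inequalities of Lieb–Ruskai type [15]. Their sum is $(t^2-1)q(y_1)\le0$. Hence $t=1$ and both vanish. With $u'=v^{-1}y\ne0$, we obtain

$$
u'A_a=A_au,\qquad\|uR'-R^*u'\|_2\to0 .\tag{16}
$$

The partial trace of the second relation reads $um'=m^*u'$. The first relation then gives

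$$
\Psi[m^*]u-u'\Psi[m']=\Psi[m^*u'-um']=0 .
$$

Now multiply the second relation in (16) by $K(\lambda)-\zeta^*$ from the left and by $K(\lambda')-\zeta'$ from the right. The terms with $\zeta$ and $\zeta'$ cancel in the limit, and $\|K(\lambda)u-u'K(\lambda')\|_2\to0$. By Lemma 3,

$$
u=u',\qquad[A_a,u]=0,\qquad[H_{\rm S},u]=(\lambda-\lambda')u .
$$

So $u^*u$ commutes with $H_{\rm S}$ and all $A_a$, and is a nonzero scalar. Thus $u$ is invertible, and the trace of $u^{-1}H_{\rm S}u=H_{\rm S}+\lambda-\lambda'$ shows $\lambda=\lambda'$. Then $u$ itself is a scalar. Hence $y=uv$ and $m'=m^*$, which means that the pair is opposite. ∎

As a first application we solve the finite-size equation

$$
m={\rm tr}\big(K(\lambda)-(1+\theta)\Psi[m]\big)^{-1},\qquad0\le\theta\le N^{-1/2}.\tag{17}
$$

At $m=m_\infty(\lambda)$, the difference of the two sides is $o(1)$ by (13). Its derivative there is $1-F+o(1)$, with the parallel pair $R=R'=G_\infty$. By Lemma 5 this derivative has a bounded inverse. The second derivatives are bounded on a ball of fixed radius.

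By the inverse function theorem, (17) has a unique solution in a small ball of fixed radius around $m_\infty(\lambda)$, and $m=m_\infty(\lambda)+o(1)$. The solution is Lipschitz in $\theta$, in $\lambda$, and in $K$ with respect to $\|\cdot\|_2$. The imaginary part of the resolvent in (17) lies between two positive constants.

Let $\Gamma(\lambda)$ be this imaginary part for $\theta=0$. We define

$$
\varrho(\lambda;\tilde X)=\frac{U\Gamma U^*}{{\rm Tr}\,U\Gamma U^*},\qquad\varrho(\lambda)=\mathbb E\big[\varrho(\lambda;\tilde X)\,\big|\,\tilde X\in\mathcal A\big].\tag{18}
$$

These states are Lipschitz in $\lambda$ in trace norm. Indeed, $U$ and $\Gamma$ are Lipschitz in operator norm and have rank $dN_L$, while the denominator is at least $cN_L$.

For two couplings $\tilde X_1,\tilde X_2\in\mathcal A$ with difference $\delta X=\tilde X_1-\tilde X_2$, we have

$$
U_1-U_2=-(H_1'-\lambda)^{-1}\Pi'\,\delta X\,U_2,\qquad K_1-K_2=U_1^*\,\delta X\,U_2 .
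$$

Hence ${\rm Tr}\,\varrho(\lambda;\tilde X)\mathcal O$ is $CN^{-1/2}$-Lipschitz on $\mathcal A$ in the Hilbert–Schmidt norm, for $\|\mathcal O\|\le1$. Extend its real and imaginary parts to all $\tilde X$ with the same Lipschitz constant. Gaussian concentration then shows that for each $\lambda$ and $\epsilon>0$, with overwhelming probability,

$$
\big|{\rm Tr}\,\varrho(\lambda;\tilde X)\mathcal O-{\rm Tr}\,\varrho(\lambda)\mathcal O\big|\le N^{-1/2+\epsilon}.\tag{19}
$$

## VI. Resolvents under Dyson Brownian motion

We now condition on $\tilde X\in\mathcal A$ and switch on $X^t$. Fix $0<\delta<1/8$ and put

$$
\theta=N^{-1+4\delta},\qquad\theta_t=1+\theta-t,\qquad0\le t\le1 .
$$

For two energies $\xi_1,\xi_2\in[-r,r]$, possibly equal, let $m_\alpha$ solve (17) at $\xi_\alpha$. Define

$$
G_\alpha(t)=\big(K(\xi_\alpha)+X^t-\theta_t\Psi[m_\alpha]\big)^{-1},\qquad\Gamma_\alpha(t)={\rm Im}\,G_\alpha(t).
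$$

**Proposition.** *Let $P$ be a matrix on the window, independent of the Brownian motion, with $\|P\|\le C$ and $\langle P\Gamma_1(0)\rangle=0$. With overwhelming probability,*

$$
\|G_1(1)^*PG_2(1)\|_{\rm HS}\le C\sqrt N/\theta .\tag{20}
$$

The proof occupies this section.

*Equations of motion.* Let $R,R'$ range over the four matrices $G_\alpha,G_\alpha^*$, and let $R_0,R_0'$ be their initial values. Each has the form $R=(K(\xi)+X^t-\theta_t\Sigma)^{-1}$ with $\Sigma=\Psi[{\rm tr}\,R_0]$. For a pair we write $\omega=\xi-\xi'$. If $R$ has index $\alpha$, then ${\rm Im}\,\Psi[m_\alpha]\ge c$ implies

$$
\|R\|\le C/\theta_t,\qquad RR^*\le C\,\Gamma_\alpha/\theta_t,\qquad R^*R\le C\,\Gamma_\alpha/\theta_t .\tag{21}
$$

The Itô rule is $dX\,Y\,dX=\Psi[{\rm tr}\,Y]\,dt$, and $\langle Y\,dX\rangle$ has quadratic variation at most $CN^{-2}\|Y\|_2^2\,dt$. With $\Delta=\Psi[{\rm tr}(R-R_0)]$ we find

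$$
dR=R\,(\Delta\,dt-dX)\,R .\tag{22}
$$

In terms of the symmetric bilinear form $(x,y)={\rm Tr}\,\Psi[x]y$ on $\mathbb M_d$, it follows that

$$
\begin{aligned}
d\langle RQR'Q'\rangle={}&\langle RQR'Q'R\,(\Delta\,dt-dX)\rangle+\langle R'Q'RQR'\,(\Delta'dt-dX)\rangle\\
&+({\rm tr}\,RQR',\,{\rm tr}\,R'Q'R)\,dt .
\end{aligned}\tag{23}
$$

Let $\mathcal F$ consist of a Hermitian basis of $\mathbb M_d$, the matrix $I=U(\xi_1)^*U(\xi_2)$, and the Hermitian matrices ${\rm Re}\,P$ and ${\rm Im}\,P$. For $Q\in\mathcal F$ put

$$
Q^\alpha=Q-\langle Q\Gamma_\alpha(0)\rangle/\langle\Gamma_\alpha(0)\rangle .
$$

Then $Q^1-Q^2$ is a scalar of size $O(|\xi_1-\xi_2|)$. We call $Q^\alpha$ *centered* for a pair if $\alpha$ is the index of $R$ or of $R'$. For the rest of the proof, $Q,Q'$ denote elements of $\mathcal F$, and $S,S'$ denote centered matrices.

*The deterministic part.* Let $F$ be the map (15) for the pair $R_0,R_0'$. Let $F'$ be the map for the reversed pair, which is the adjoint of $F$ with respect to $(\cdot,\cdot)$. Anticipating that $1-tF$ is invertible, define

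$$
y_t(Q)=(1-tF)^{-1}{\rm tr}\,R_0QR_0',\qquad\mathcal M_t(Q,Q')=\big\langle R_0\big(Q+t\Psi[y_t(Q)]\big)R_0'Q'\big\rangle ,
$$

and define $y_t'$ in the same way for the reversed pair. We have $\mathcal M_t=\mathcal M_0+t\,(y_t(Q),y_0'(Q'))$. Hence $\mathcal M_t$ is symmetric under the exchange of $(R,Q)$ with $(R',Q')$, and

$$
\partial_t\mathcal M_t(Q,Q')=\big(y_t(Q),y_t'(Q')\big),\qquad\mathcal M_t(Q,x)={\rm Tr}\,x\,y_t(Q)\quad(x\in\mathbb M_d).\tag{24}
$$

For a parallel pair, Lemma 5 gives $\|(1-tF)^{-1}\|\le C$, so all $y_t(Q)$ are bounded.

For an opposite pair we use the resolvent identity $R'D_tR=R-R'$. By (12),

$$
D_t\equiv R'^{-1}-R^{-1}=\omega I+\theta_t(\Sigma-\Sigma').
$$

Its imaginary part is definite and of size $\theta_t$. Its real part is $\omega I+O(\theta_t|\omega|)$. Since $\pm{\rm Im}\,R_0\ge c$, we obtain, with $\kappa_t=\theta_t+|\omega|$,

$$
\|D_t\|\le C\kappa_t,\qquad|\langle D_t\,{\rm Im}\,R_0\rangle|\ge c\kappa_t .\tag{25}
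$$

We claim that for all $y\in\mathbb M_d$,

$$
\|y\|\le C\|(1-tF)y\|+Ct\,\kappa_t^{-1}\big|\langle R_0\Psi[y]R_0'D_t\rangle\big| .\tag{26}
$$

Otherwise both terms on the right tend to zero along a sequence with $\|y\|=1$. By Lemma 5, $t\to1$ and $R_0\Psi[y]R_0'=a\,{\rm Im}\,R_0+o(1)$ with $|a|\ge c$. This contradicts (25).

Put $h={\rm tr}(R_0-R_0')$. Then $D_t=D_0-t\Psi[h]$, so that ${\rm tr}\,R_0'D_tR_0=(1-tF')h$. The trace in (26) therefore equals $((1-tF)y,h)$. This proves that $1-tF$ is invertible. It also shows $y_t'(D_t)=h$, and by the symmetry of $\mathcal M_t$,

$$
\mathcal M_t(S,D_t)=\langle R_0'D_0R_0S\rangle=\langle S(R_0-R_0')\rangle .\tag{27}
$$

For centered $S$ this is $O(|\omega|)$, because $\|R_0'-R_0^*\|\le C|\omega|$. By the definition of $\mathcal M_t$, it follows that $t\langle R_0\Psi[y_t(S)]R_0'D_t\rangle=O(\kappa_t)$. Now (26) gives $\|y_t(S)\|\le C$.

*The errors.* Let $\mathcal E(Q,Q')=\langle RQR'Q'\rangle-\mathcal M_t(Q,Q')$. With maxima over all admissible choices, define

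$$
\begin{aligned}
e_1&=\max|\langle(R-R_0)Q\rangle|,&e_2&=\max_{\rm parallel}|\mathcal E(Q,Q')|,\\
e_3&=\max|\langle(G_\alpha(t)-G_\alpha(0))Q^\alpha\rangle|,&e_4&=\max_{\rm parallel}|\mathcal E(S,Q)|,\\
e_5&=\max_{\rm opposite}|\mathcal E(S,S')|,&\mathcal Y&=\max\langle\Gamma_\alpha S\Gamma_{\alpha'}S\rangle .
\end{aligned}
$$

In $\mathcal Y$, the matrix $S$ is centered for the indices $\alpha,\alpha'$. At $t=0$ all $e_j$ vanish and $\mathcal Y\le C$.

For parallel pairs, (24) gives $\|{\rm tr}\,RQR'-y_t(Q)\|\le Ce_2$ and $\|{\rm tr}\,RSR'-y_t(S)\|\le Ce_4$. For opposite pairs we claim

$$
\|{\rm tr}\,RSR'-y_t(S)\|\le C\tilde e,\qquad\tilde e\equiv e_1+e_3/\theta_t+e_5 .\tag{28}
$$

Let $x\in\mathbb M_d$ have norm one. By (25), there is a bounded $a$ for which $x-aD_t/\kappa_t$ has zero trace against ${\rm Im}\,R_0$. This difference is a combination of elements of $\mathcal F$ with bounded coefficients. It therefore equals the same combination of their centered versions, and contributes at most $Ce_5$ to $\mathcal E(S,x)$. For the remaining part, (27) gives

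$$
|\mathcal E(S,D_t)|=|\langle S(R-R_0)\rangle-\langle S(R'-R_0')\rangle|\le2e_3+C|\omega|e_1 .
$$

This proves (28).

*Closing the estimates.* We stop the process at $t=1$, or earlier if one of the following becomes an equality:

$$
e_1\le1,\qquad e_2\le\frac{N^{-\delta}}{\theta_t},\qquad\frac{e_3}{\theta_t}+e_4+e_5\le\frac{N^{-\delta}}{\sqrt{\theta_t}},\qquad\mathcal Y\le N^\delta .\tag{29}
$$

Up to the stopping time, $\int(1+e_2+\theta_t^{-1/2})\,dt\le C$, and (21) implies

$$
\|R\|_2\le C\theta_t^{-1/2},\qquad\|RSR'\|_2\le C\sqrt{\mathcal Y}/\theta_t\le CN^{\delta/2}/\theta_t .\tag{30}
$$

Write $a\prec b$ if, for every $\epsilon>0$, with overwhelming probability $a\le N^\epsilon b$ at all times up to the stopping time. If $\|Y\|_2\le a\theta_t^{-j}$ with deterministic $a$ and $j>1/2$, then

$$
\Big|\int_0^t\langle Y\,dX\rangle\Big|\prec aN^{-1}\theta_t^{1/2-j}.\tag{31}
$$

This follows from the exponential martingale inequality, applied up to each dyadic value of $\theta_t$. We now estimate the six quantities in turn.

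1. In $d\langle RQ\rangle$, the martingale coefficient obeys $\|RQR\|_2\le C\theta_t^{-3/2}$. The drift is at most $C(1+e_2)e_1$. By (31) and Gronwall's inequality, $e_1\prec(N\theta_t)^{-1}$. The same bound holds for $\|\Delta\|$.

2. The products $Y$ of three resolvents in (23) obey $\|Y\|_2\le C\theta_t^{-5/2}$ and $\langle|Y|\rangle\le C\theta_t^{-2}$. So the first line of (23) integrates to $\prec(N\theta_t^2)^{-1}$. For a parallel pair, the second line differs from $\partial_t\mathcal M_t$ by at most $C(1+e_2)e_2$. Hence $e_2\prec(N\theta_t^2)^{-1}$.

3. In $d\langle G_\alpha Q^\alpha\rangle$, the martingale coefficient is bounded by (30). The drift is at most $C(1+e_4)e_1\prec N^{-1}\theta_t^{-3/2}$. Hence $e_3\prec N^{\delta/2-1}\theta_t^{-1/2}$.

4. If the first observable in (23) is a centered $S$, both products $Y$ contain the factor $RSR'$. By (30), $\|Y\|_2\le CN^{\delta/2}\theta_t^{-2}$ and $\langle|Y|\rangle\le CN^{\delta/2}\theta_t^{-3/2}$. So the first line integrates to $\prec N^{\delta/2-1}\theta_t^{-3/2}$. For a parallel pair, the second line differs from $\partial_t\mathcal M_t$ by at most $C(1+e_2)e_4+Ce_2$, and $\int e_2\,dt\prec(N\theta_t)^{-1}$. Hence $e_4\prec N^{\delta/2-1}\theta_t^{-3/2}$.

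5. For an opposite pair with two centered observables, the first line is bounded as in step 4. By (28), the second line differs from $\partial_t\mathcal M_t$ by at most $C(1+\tilde e)\tilde e\le C\theta_t^{-1/2}(e_1+e_3/\theta_t+e_5)$. The terms with $e_1$ and $e_3$ integrate to $\prec N^{\delta/2-1}\theta_t^{-1}$. Hence $e_5\prec N^{\delta/2-1}\theta_t^{-3/2}$.

6. Put $\Xi=S\Gamma_{\alpha'}S\ge0$. By (22), the variation of $\Gamma_\alpha$ contributes ${\rm Im}\langle Y(\Delta\,dt-dX)\rangle$ to $d\langle\Gamma_\alpha S\Gamma_{\alpha'}S\rangle$, with $Y=G_\alpha\Xi G_\alpha$. By (21),
$$
\|Y\|_{\rm HS}\le{\rm Tr}|Y|\le\|G_\alpha\Xi^{1/2}\|_{\rm HS}\|\Xi^{1/2}G_\alpha\|_{\rm HS}\le CN\mathcal Y/\theta_t .
$$
The martingale is thus $\prec N^\delta(N\theta_t)^{-1/2}\le N^{-\delta}$, and the integrated drift is $\prec N^\delta(N\theta_t)^{-1}$. The variation of $\Gamma_{\alpha'}$ is treated in the same way. The cross variation consists of four terms $\pm\frac14({\rm tr}\,RSR',{\rm tr}\,R'SR)\,dt$. Each is at most $C(1+e_4+\tilde e)^2\le C(1+N^{-2\delta}/\theta_t)$, which has a bounded integral. Hence $\mathcal Y\le C$ with overwhelming probability.

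Since $N\theta_t\ge N^{4\delta}$, these bounds improve each inequality in (29) by a power of $N$. With overwhelming probability, the process therefore reaches $t=1$ with $\mathcal Y\le C$. The matrices ${\rm Re}\,P$ and ${\rm Im}\,P$ are centered for the pair $G_1^*,G_2$, so (30) gives (20). ∎

## VII. Results for individual eigenstates

*Proof of Theorem 1.* Choose $\delta<\min(\epsilon,1)/8$ and a grid of mesh at most $\theta$ in $[-r,r]$, with $O(1/\theta)$ points. For grid points $\xi_1,\xi_2$, put $U_\alpha=U(\xi_\alpha)$ and

$$
b=\frac{\langle U_1^*\mathcal OU_2\,\Gamma_1(0)\rangle}{\langle U_1^*U_2\,\Gamma_1(0)\rangle},\qquad P=U_1^*(\mathcal O-b)U_2 .
$$

By (12), $b$ is bounded, and the Proposition applies to $P$. By a union bound, (19) and (20) hold at all grid points simultaneously, with overwhelming probability.

Let $\xi_1,\xi_2$ be the grid points nearest to $\lambda_n,\lambda_{n'}$. By (10), $\phi_n=G_1(1)x$ and $\phi_{n'}=G_2(1)x'$, with vectors of norm $\|x\|,\|x'\|\le C\theta$. Therefore

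$$
\big|\langle\psi_n|\mathcal O|\psi_{n'}\rangle-b\,\delta_{nn'}\big|\le|\langle\phi_n|P|\phi_{n'}\rangle|+C\theta\le C\theta\sqrt N=CN^{-1/2+4\delta}.
$$

For $n=n'$ we have $\xi_1=\xi_2$ and $b={\rm Tr}\,\varrho(\xi_1;\tilde X)\mathcal O+O(\theta)$. Equation (19), used with $\epsilon/2$, and the Lipschitz continuity of $\varrho$ now give (5). ∎

*Proof of Theorem 2.* (a) Since $\|\Gamma-{\rm Im}\,G_\infty\|\to0$, Eq. (14) gives the limit of $\langle U^*\mathcal OU\Gamma\rangle$ for compactly supported $\varphi$. By (9), the levels with $|E_i|>L'$ contribute at most $C/L'$ for $L'\ge L$, uniformly in $N$. Moreover $e^{-\beta y}\chi(y)$ is integrable. The limit thus extends to bounded continuous $\varphi$. Substitute $y=\lambda-x$ and divide by the case $\mathcal O=1$. This gives (6) for $\varrho(\lambda;\tilde X)$ in probability, and hence for its mean. Equicontinuity in $\lambda$ makes the convergence uniform. The claim on $\rho_n^{\rm S}$ follows from Theorem 1, applied to a basis of $\mathbb M_d$.

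(b) With $p_i=e^{-\beta E_i}/{\rm Tr}\,e^{-\beta H_{\rm B}}$,

$$
\frac{{\rm Tr}_{\rm B}\,e^{-\beta H}}{{\rm Tr}\,e^{-\beta H_{\rm B}}}=\sum_ip_i\,[e^{-\beta(H-E_i)}]_{ii}.
$$

By Lemma 1 and (R4), this tends to $Z(\beta)$ in mean. It remains to divide by the trace.

(c) There is a projection $\Pi_{\rm S}\ne0,1$ on S that commutes with $H_{\rm S}$ and all $A_a$, and hence with $H$. Take levels $E_i\to0$. By Lemma 1, the $ii$ block of the spectral measure of $H$ converges weakly, in probability, to $\chi(y)dy$. Since $\chi>0$, both sectors $\Pi_{\rm S}=0$ and $\Pi_{\rm S}=1$ contain an eigenvalue in $[-r,r]$, with probability tending to one. ∎

We now turn to the ensemble of Ref. [3]. There $H_{\rm S}={\rm diag}(\varepsilon_\mu)$, and the entries $X_{\mu i,\nu j}$ are independent with variances $g\sigma_{\mu\nu}^2\tau_{ij}^2$, where $\sum_\nu\sigma_{\mu\nu}^2=1$. (Our $g$ is called $t$ there.) The profile is

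$$
f(\omega)=\frac{e^{-\beta^2\Delta_0^2/16}}{\sqrt\pi\Delta_0}\,e^{-\omega^2/\Delta_0^2},\qquad\text{so that}\qquad k(s)=e^{-\Delta_0^2s(\beta-s)/4}.
$$

This is (2) with the operators $\sqrt g\,\sigma_{\mu\mu}|\mu\rangle\langle\mu|$, together with the real and imaginary parts of $\sqrt{2g}\,\sigma_{\mu\nu}|\mu\rangle\langle\nu|$ for $\mu<\nu$. They satisfy $\sum_aA_a^2=g$. The coupling is irreducible exactly when the graph of nonzero $\sigma_{\mu\nu}$ is connected, which we assume.

The law of $H$ is invariant under the sign change $|\mu\rangle\to-|\mu\rangle$. Apply (5) with $\mathcal O=|\nu\rangle\langle\mu|$ both to $H$ and to its transform, and subtract. For $\mu\ne\nu$ this yields, with overwhelming probability,

$$
\max_{|\lambda_n|\le r}|\langle\mu|\rho_n^{\rm S}|\nu\rangle|\le N^{-1/2+\epsilon}.
$$

The decay estimated in Ref. [3] thus holds, up to $N^\epsilon$, for each eigenstate in the window and each $g>0$.

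The matrices $Z$ and $\chi$ are diagonal in this ensemble. As $g\to0$, $\chi_\nu$ concentrates at $\varepsilon_\nu$. By (7), on the scale $g$ the function $\chi_\mu$ then approaches a Lorentzian with center $\varepsilon_\mu-\eta_\mu$ and half-width $\gamma_\mu$, where

$$
\eta_\mu+i\gamma_\mu=g\sum_\nu\sigma_{\mu\nu}^2\,\hat J(\varepsilon_\mu-\varepsilon_\nu).\tag{32}
$$

These are Eqs. (8) and (9) of Ref. [3]. For the occupations, one iteration of (4) gives

$$
\ln Z_\mu(\beta)=-\beta\varepsilon_\mu+g\sum_\nu\sigma_{\mu\nu}^2\int_0^\beta(\beta-s)\,k(s)\,e^{s(\varepsilon_\mu-\varepsilon_\nu)}ds+O(g^2).\tag{33}
$$

Equation (10) of Ref. [3], read with the shifts (32), has $\beta\eta_\mu$ in place of the second term. The two do not agree. The coefficient of $g$ in (33) is $O(\beta^2)$ as $\beta\to0$. For two levels with $x=(\varepsilon_2-\varepsilon_1)/\Delta_0\ne0$, on the other hand,

$$
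\lim_{\beta\to0}(\eta_1-\eta_2)=2g\sigma_{12}^2\frac{\sqrt\pi}{\Delta_0}\,e^{-x^2}{\rm erfi}(x)\ne0 .
$$

For all small $\beta\ne0$, the two expressions for the ratio of the occupations therefore differ at first order in $g$. The occupation is an integral of $e^{-\beta y}$ over the whole line shape, and the tails of $\chi_\mu$ contribute at the same order as the displacement of the peak. One can restore the Boltzmann form by redefining the shifts, as Ref. [3] allows, but they are then no longer the positions of the peaks.

## VIII. Range of applicability

The theorems need no chaos in the bath. They apply, for instance, to the non-interacting bath of Appendix C, since the mixing is supplied by the coupling.

Three restrictions remain. First, S and the coupling strength are fixed as the bath grows. Second, the rate $N^{-1/2+\epsilon}$ refers to the finite-size state $\varrho(\lambda)$. The limits in Theorem 2 carry no rate, because (R3) and (R4) carry none. Third, the coupling is a Gaussian matrix in the eigenbasis of the bath. Reference [3] argues that local, non-random couplings behave in the same way, and our proof does not address that claim.

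## Appendix A: Wick expansion

We prove Lemma 1. Expand $[e^{-s(H-E_i)}]_{ii}$ in its Dyson series in $X$. The term of order $l$ is an integral over a simplex of volume $|s|^l/l!$, and a sum over closed walks of $l$ steps that start at the level $i$. We take the mean using

$$
\mathbb E\,(W_a)_{ij}(W_{a'})_{i'j'}=\delta_{aa'}\delta_{ij'}\delta_{ji'}\tau_{ij}^2 .
$$

Each pairing of the steps identifies some indices. It produces a connected multigraph rooted at $i$, with one edge per pair, whose other vertices are summed freely over the levels.

Choose a spanning tree. The product of the propagators has norm at most $e^{|s|\|H_{\rm S}\|}\prod e^{|s||E_j-E_{j'}|}$, where the product runs over the edges of the tree. We bound the other edges by a constant, and sum over the tree from its leaves using (3). Each pairing then contributes at most $C_s^l/l!$.

If the graph is not a tree, we bound one additional edge by $C/\Omega(E_j)$. By (R2), this is at most $C\Omega(E_i)^{-1}\prod e^{C|E_j-E_{j'}|}$, again with a product over the tree. Such a pairing gains a factor $1/\Omega(E_i)$.

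The same bounds hold for the second moment, which involves two walks from $i$, of lengths $l$ and $l'$. The sum over even $l+l'$ of $C_s^{l+l'}(l+l'-1)!!/(l!\,l'!)$ is finite. This proves the uniform bound, and allows limits to be taken term by term.

When $\Omega(E_i)\to\infty$, only trees survive. A closed walk on a tree crosses each edge equally often in both directions, so no pair can link the two walks. Hence the variance tends to zero.

For a single walk, the trees correspond to the non-crossing pairings. If the bath has inverse temperature $\beta$ at $E_i$, each sum $\sum_{j'}\tau_{jj'}^2$ over an edge tends to the integral $\int J(\omega)\,d\omega$ over $\omega=E_{j'}-E_j$. The tails are uniformly small by (3). The limiting series is entire in $s$ and in the coupling strength. Splitting each pairing at the partner of its first step shows that the sum obeys

$$
Z(s)=e^{-sH_{\rm S}}+\int_0^sds_1\int_0^{s-s_1}ds_2\;e^{-s_1H_{\rm S}}\,k(s_2)\,\Phi[Z(s_2)]\,Z(s-s_1-s_2),
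$$

which is equivalent to (4). ∎

## Appendix B: Norm of the weighted coupling

We use a theorem of Bandeira and van Handel [16]. Consider a real $n\times n$ matrix with independent centered Gaussian entries. Suppose the variances are at most $\sigma_*^2$, and their row and column sums are at most $\sigma^2$. Then the mean norm is at most $C(\sigma+\sigma_*\sqrt{\ln n})$, with a universal $C$.

We apply this to the real and imaginary parts of the triangular halves of the bath matrices in $w^{-1/2}\tilde Xw^{-1/2}$. Their variances are at most $\tau_{ij}^2/(w_iw_j)$. By (3), $\sigma\le C/L$, with $C$ independent of $L$.

If $\min(|E_i|,|E_j|)\le c\ln N$ with $c$ small, then (R2) and (3) give $\tau_{ij}^2\le CN^{-1/2}$. Otherwise $w_iw_j\ge(c\ln N)^2$. So $\sigma_*\le C/\ln N$, and $\sigma_*\sqrt{\ln N_{\rm B}}\to0$.

The norm is a $\sigma_*$-Lipschitz function of standard Gaussians. It therefore exceeds its mean by $1/L$ with probability at most $e^{-c(\ln N)^2/L^2}$. This proves (8). ∎

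## Appendix C: Examples of baths

*Gaussian level density.* Let the bath consist of $\ell$ spins, so that $N_{\rm B}=2^\ell$. Place the levels at the quantiles $(i-\frac12)/N_{\rm B}$ of a Gaussian with variance $\ell\Delta^2$ and mean $\beta\ell\Delta^2$, where $\beta^2\Delta^2<2\ln2$. Let $\Omega$ be $N_{\rm B}$ times this Gaussian density, continued as a constant beyond the extreme levels.

Then $N$ is exponentially large in $\ell$, $\Omega\ge c$, and $\ln\Omega$ has bounded slope. The bath has inverse temperature $\beta$ at all energies $o(\ell)$, and the canonical weight is concentrated on $|E|\le\ell^{2/3}$. Thus (R2)–(R4) hold. This is the level density assumed in Ref. [3].

*Non-interacting bath.* Take $\ell$ copies of a finite-level system whose level differences are not all commensurate. Fix any $\beta$, and choose the canonical mean energy as zero. In the canonical state, $H_{\rm B}$ is a sum of independent non-lattice variables.

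By Stone's local limit theorem [17], an interval $[E,E+h]$ has probability $h\,p_\ell(E)+o(\ell^{-1/2})$, uniformly in $E$. Here $p_\ell$ is the centered Gaussian density with the variance of $H_{\rm B}$. Let $a_\ell\ell^{-1/2}$ bound the error for $h=1$, with $1/\ell\le a_\ell\to0$, and put

$$
\Omega(E)={\rm Tr}\,e^{-\beta H_{\rm B}}\;e^{\beta E}\big(p_\ell(E)+a_\ell\ell^{-1/2}\big).
$$

The logarithmic derivative of the bracket tends to zero uniformly. Also $N$ is exponentially large, because the entropy per copy is positive. This gives (R2). The local limit theorem gives (R3), and it gives (R4) with the sets $|E_i|\le b_\ell\sqrt\ell$, where $b_\ell\to\infty$ slowly enough.
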